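\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\MMS}{\mathit{MMS}}
\newcommand{\RDS}{\mathit{RDS}}

\title{Maximin Shares in Binary Perpetual Voting:\\ Existence Thresholds and a $\Theta(1/\log n)$ Deterministic Online Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In binary perpetual voting, $n$ agents face a sequence of equally weighted YES/NO decisions. Gafni and Golan defined an adaptive maximin share (MMS) for this setting and showed that it cannot be guaranteed online for $n\ge7$. They asked what is possible offline, and what is possible approximately. We show that MMS outcomes always exist if and only if $n\le5$. A deterministic online algorithm, which does not know the number of decisions, can guarantee the MMS if and only if $n\le3$, and the best fraction of the MMS that it can guarantee is $\Theta(1/\log n)$. Offline, half of the MMS can be guaranteed in polynomial time for every $n$. We also show that the optimal additive loss is $(1-o(1))2^{n-2}$ decisions for such online algorithms, and $\Theta(\sqrt n)$ offline.
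\end{abstract}

\section{Introduction}

A body that votes on many issues, such as a parliament or a blockchain organization, can treat a member unfairly even if every single vote is fair: under majority rule, the same member may lose every time. Perpetual voting \cite{Lackner} therefore evaluates the sequence of decisions as a whole. How many decisions can an individual member expect to win?

Gafni and Golan \cite{GG} proposed the following benchmark for binary decisions. An agent divides the decisions into $n$ bundles, an adversary matches the bundles to the $n$ agents, and each bundle is decided by the agent who receives it. The number of wins that the dividing agent can secure is her \emph{adaptive maximin share} (MMS). Their main theorem is that no online algorithm guarantees this share when $n\ge7$. That theorem leaves room for an offline algorithm that always gives the full share, and for an online algorithm that always gives nearly all of it. We rule out both, and quantify what can be guaranteed instead.

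\subsection{Our Approach}

The MMS is at most the agent's expected utility under a random dictator. Giving everyone her MMS is thus a problem of rounding a fractional outcome. When the two benchmarks coincide, parity can make the rounding impossible.

\begin{example}\label{ex:six}
Take $n=6$ and $m=12$, with three decisions for each $(x,y)\in\{0,1\}^2$. On such a decision the agents vote
\[(x,\;1-x,\;1-x,\;y,\;1-y,\;1).\]
Agents $1$ and $2$ can form six bundles of the form $\{(0,y),(1,y)\}$. Each of the agents $4,5,6$ agrees with them once in every bundle, so their shares are at least $5$ and $7$. With bundles $\{(x,0),(x,1)\}$, agents $4$ and $5$ secure $6$ each.

Agents $1$ and $2$ always have $12$ wins between them, and so do agents $4$ and $5$. An MMS outcome must therefore give exactly $5$ wins to agent $1$ and exactly $6$ to agent $4$. But these two agents disagree on six decisions, so their numbers of wins have the same parity. Hence every outcome gives some agent at most $\frac67$ of her share.
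\end{example}

Online approximation depends on two groups: the agents who have won every decision so far, and those who have lost every decision so far. The first group lets the adversary in the definition of the MMS hold down the shares of the second. Our algorithm keeps the first group at least as large as the second. Our impossibility proof creates more bundles than the first group can take.

\subsection{Our Results}

The following table summarizes the guarantees. Throughout the paper, as in \cite{GG}, online algorithms are deterministic and do not know the number of decisions.

\begin{center}
\begin{tabular}{lll}
\toprule
 & Online & Offline\\
\midrule
Full MMS & iff $n\le3$ (Thms.~\ref{thm:small}, \ref{thm:six}) & iff $n\le5$ (Thms.~\ref{thm:five}, \ref{thm:six})\\
Best fraction of the MMS & $\Theta(1/\log n)$ (Thms.~\ref{thm:hard}, \ref{thm:alg}) & at least $\frac12$ (Thm.~\ref{thm:half})\\
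Least additive loss & $(1-o(1))2^{n-2}$ (Thm.~\ref{thm:addon}) & $\Theta(\sqrt n)$ (Thm.~\ref{thm:addoff})\\
\bottomrule
\end{tabular}
\end{center}

The positive results for $n\le3$ online and for $n=4$ offline are from \cite{GG}. Section~\ref{sec:prelim} gives the model and three lemmas on the share. Section~\ref{sec:main} treats the first two rows of the table, and Section~\ref{sec:add} treats the third.

\subsection{Related Work}

\textit{The Adaptive MMS.} The closest work is \cite{GG}. Besides the results above, it shows that maximum Nash welfare guarantees only an $O(1/n)$ fraction of the MMS. It leaves open existence for $n\ge5$, and whether any method gives a good approximation. Its overview announces an online impossibility for $n=4$, but the corresponding theorem covers only \emph{graceful sequences}, which treat each type of decision separately. We prove the impossibility for all online algorithms. We reuse two devices from \cite{GG}: spreading $n$ copies of a decision over the $n$ bundles, and forcing a decision through the share that an agent obtains from a single bundle.

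\textit{Public Decisions and Perpetual Voting.} Conitzer, Freeman and Shah \cite{CFS} study shares that do not depend on the other agents' preferences. Lackner \cite{Lackner} shows that the lower quota, which here is the random dictator share rounded down, cannot always be met. In his example with two binary decisions all MMS values are zero \cite{GG}. Our Lemma~\ref{lem:block} makes the two benchmarks coincide for all agents but one. The second phase of our online algorithm is the weighted majority method \cite{LW}. Kozachinskiy, Shen and Steifer \cite{KSS} used such weights in perpetual voting, to bound dissatisfaction when conflicts are rare.

\textit{Discrepancy and Balancing Games.} Rounding at a vertex of a linear program is a standard technique; see Beck and Fiala \cite{BF}. Our offline additive bounds combine our lemmas with Spencer's theorem \cite{Spencer} and the classical Hadamard matrix lower bound. Our online additive bound adapts the work of B\'ar\'any and Lim \cite{BL} on balancing games in unbounded sets. They show that the convex hull of the reachable positions must contain a large zonotope. We use this idea, with a direct proof, because the two moves available in our setting have different lengths.

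\section{Preliminaries}\label{sec:prelim}

All logarithms are to base $2$. One proof is deferred to the appendix.

\begin{definition}
An \emph{instance} is a matrix $M\in\{0,1\}^{n\times m}$, whose row $M_i$ lists the votes of agent $i$. An \emph{outcome} is a vector $A\in\{0,1\}^m$. Agent $i$ \emph{wins} decision $t$ if $A[t]=M_i[t]$, and \emph{loses} it otherwise. Her utility $u_i(A)$ is her number of wins. An algorithm is \emph{online} if $A[t]$ is a function of the first $t$ columns of $M$.
\end{definition}

A guarantee of an online algorithm must therefore hold after every decision. We extend $u_i$ affinely to fractional outcomes $x\in[0,1]^m$. The \emph{split} of a decision is the unordered partition of the agents by their votes. We write $a_{ij}(X)$ for the number of decisions in $X\subseteq[m]$ on which $i$ and $j$ agree, and $a_{ij}=a_{ij}([m])$.

\subsection{The Adaptive MMS}

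\begin{definition}[\cite{GG}]
The \emph{adaptive maximin share} and the \emph{random dictator share} of agent $i$ are
\[
\MMS_i=\max_{(X_1,\dots,X_n)}\ \min_{\sigma\in S_n}\ \sum_{l=1}^n a_{i\sigma(l)}(X_l),
\qquad
\RDS_i=\frac1n\sum_{j=1}^n a_{ij}.
\]
The maximum is over partitions of $[m]$ into $n$ bundles, which may be empty. An outcome is \emph{$\alpha$-MMS} if $u_i\ge\alpha\MMS_i$ for all $i$, and is an \emph{MMS outcome} if this holds with $\alpha=1$.
\end{definition}

The share $\MMS_i$ is denoted $\MMS_i^{adapt}$ in \cite{GG}. Averaging over $\sigma$ gives $\MMS_i\le\lfloor\RDS_i\rfloor$. The fractional outcome $\frac1n\sum_jM_j$ gives each agent exactly $\RDS_i$. Adding a decision raises $\MMS_i$ by at most $1$, as one sees by deleting it from an optimal partition.

\begin{lemma}\label{lem:dual}
For every agent $i$ there are integers $c,r_1,\dots,r_n$ with $\max_jr_j=0$ such that
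\[\MMS_i=c+\sum_jr_j\qquad\text{and}\qquad a_{ij}\ge c+nr_j\quad\text{for all }j.\]
\end{lemma}

\begin{proof}
Fix an optimal partition. The adversary solves an assignment problem with integer costs $a_{ij}(X_l)$. By integral duality for this problem (Egerv\'ary's theorem), there are integers $r_j,c_l$ with $r_j+c_l\le a_{ij}(X_l)$ and $\sum_jr_j+\sum_lc_l=\MMS_i$. Shifting all $r_j$ and all $c_l$ by opposite amounts gives $\max_j r_j=0$. Put $c=\sum_lc_l$ and sum the inequalities over $l$.
\end{proof}

\begin{lemma}\label{lem:near}
For every agent $i$, $\MMS_i\ge\RDS_i-n^2$.
\end{lemma}

\begin{proof}
Consider the fractional partitions in which $a_{ij}(X_l)=a_{ij}/n$ for all $j$ and $l$. Dividing each decision equally gives one. They form a polytope defined by nonnegativity and $m+n^2$ equations, so at a vertex at most $n^2$ decisions are divided between bundles. Every $\sigma$ has value $\RDS_i$ on this fractional partition, and each divided decision contributes at most $1$. Now place the divided decisions arbitrarily.
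\end{proof}

Next we describe instances in which the shares can be computed exactly.

\begin{definition}
A \emph{block} is a sequence of $n$ decisions throughout which each agent $i<n$ keeps the same vote. Her \emph{sign} $v_i$ is $+1$ if this vote is $1$, and $-1$ otherwise. The \emph{residue} $\rho$ of the block is the fraction of its decisions on which agent $n$ votes $0$. If an outcome sets $z$ decisions of the block to $1$, its \emph{deviation} on the block is
\[\varepsilon=z-|\{i<n:v_i=1\}|-(1-\rho).\]
\end{definition}

We may choose the signs and the residue $\rho\in\{0,\frac1n,\dots,1\}$ freely. Every outcome then has $\varepsilon\in\rho+\mathbb Z$.

\begin{lemma}\label{lem:block}
In an instance made of blocks, every agent $i<n$ has
\[\MMS_i=\lfloor\RDS_i\rfloor\qquad\text{and}\qquad u_i-\RDS_i=\sum_{\text{blocks }B}\varepsilon^Bv_i^B.\]
In particular, she receives her MMS if and only if $\sum_B\varepsilon^Bv_i^B>-1$.
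\end{lemma}

\begin{proof}
List the decisions on which $i$ agrees with agent $n$, block by block, and deal them cyclically to the $n$ bundles. Decisions from the same block land in different bundles. We can therefore complete the partition so that each bundle has one decision from each block. In every bundle, $i$ then agrees with each $j<n$ exactly $a_{ij}/n$ times, and with agent $n$ at least $\lfloor a_{in}/n\rfloor$ times. These numbers sum to $\lfloor\RDS_i\rfloor$. The second identity holds because, in expectation, a random dictator sets $z-\varepsilon$ decisions of a block to $1$.
\end{proof}

\section{Exact and Approximate MMS, Offline and Online}\label{sec:main}

\subsection{Small Values of $n$}

The MMS can be guaranteed online for $n\le3$, and offline for $n=4$ \cite[Section 3.1]{GG}. We first show that the online guarantee does not extend to four or five agents.

\begin{theorem}\label{thm:small}
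For $n\in\{4,5\}$, every online algorithm fails to give an MMS outcome on some instance.
\end{theorem}

\begin{proof}
Suppose that an online algorithm always gives an MMS outcome.

\medskip\noindent\textit{Four agents.}
Let $t_j$ denote a decision on which $\{1,j\}$ oppose the other two agents, and $s_j$ a decision on which $j$ opposes everyone else. We present
\[t_2,\quad s_3,s_3,s_3,\quad s_4,s_4,s_4,\quad t_2,t_2,t_2,t_3,t_4,\]
naming the agents after the first decision so that $\{1,2\}$ win it. For $j\in\{3,4\}$, let $k_j$ be the number of copies of $s_j$ that $j$ wins. The \emph{profile} of a bundle $X$ for agent $i$ is $(a_{i1}(X),\dots,a_{i4}(X))$.

After four decisions, singleton bundles give $\MMS_3\ge1$, so $k_3\ge1$.

After seven decisions, agent $4$ can form three bundles $\{s_3,s_4\}$ with profile $(1,1,0,2)$, and the bundle $\{t_2\}$ with profile $(0,0,1,1)$. Thus $\MMS_4\ge3$, and symmetrically $\MMS_3\ge3$. At this point $u_3=3+k_3-k_4$ and $u_4=3+k_4-k_3$, so $k_3=k_4\ge1$.

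At the end, agent $4$ can form three bundles $\{t_2,s_3,s_4\}$ and the bundle $\{t_2,t_3,t_4\}$, all with profile $(1,1,1,3)$. Agent $1$ can form $\{t_2,t_3,s_3\}$ and $\{t_2,t_4,s_4\}$ with profile $(3,2,1,1)$, and two bundles $\{t_2,s_3,s_4\}$ with profile $(3,3,1,1)$. By symmetry, the four shares are at least $7,7,6,6$. The total utility is $30-2(k_3+k_4)\le26$, so the utilities are exactly $7,7,6,6$.

Before the last two decisions, $u_1=u_2$ and $u_3=u_4$. Some agent wins both of the last two decisions, and her partner in $\{1,2\}$ or $\{3,4\}$ loses both. Their final utilities differ, a contradiction.

\medskip\noindent\textit{Five agents.}
We use three types of blocks, whose sign vectors are the columns of
\[\begin{bmatrix}+&+&+\\+&-&-\\-&+&-\\-&-&+\end{bmatrix}.\]
Let $\varepsilon_h$ be the total deviation on the blocks of type $h$ so far. By Lemma~\ref{lem:block}, after each block,
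\[|\varepsilon_1+\varepsilon_2|<1+\varepsilon_3\qquad\text{and}\qquad|\varepsilon_1-\varepsilon_2|<1-\varepsilon_3.\]
Present a block of type $1$ and a block of type $2$, both with residue $\frac25$. Then $|\varepsilon_1|+|\varepsilon_2|<1$, which forces $\varepsilon_1=\varepsilon_2=\frac25$. Next present a block of type $3$ with residue $\frac45$. Then $-\frac15<\varepsilon_3<1$, which forces $\varepsilon_3=\frac45$. Finally present a block of type $1$ with residue $\frac35$. Now $\varepsilon_1$ is an integer with $|\varepsilon_1-\frac25|<\frac15$, a contradiction.
\end{proof}

Offline, one more agent can be accommodated.

\begin{theorem}\label{thm:five}
Every instance with $n=5$ has an MMS outcome.
\end{theorem}

The proof is in Appendix~\ref{app:five}. It starts from a fractional outcome that gives each agent at least $\RDS_i$ and has at most four fractional decisions. If this outcome cannot be rounded, then some of the gaps $\RDS_i-\MMS_i$ are very small and follow a fixed parity pattern. Congruences modulo $2$ and $5$ exclude each such pattern.

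\subsection{Large Values of $n$}

From six agents on, knowing all decisions in advance is not enough.

\begin{theorem}\label{thm:six}
For every $n\ge6$, there is an instance with $3n$ decisions and no MMS outcome.
\end{theorem}

\begin{proof}
Take three blocks with residues $\rho_1=\rho_2=\lfloor n/2\rfloor/n$ and $\rho_3=1-2\rho_1$. These lie in $[0,\frac12]$ and sum to $1$. Give agents $1,\dots,5$ the signs
\[(+,+,+),\quad(-,-,-),\quad(+,-,-),\quad(-,+,-),\quad(-,-,+),\]
and give any other agent $i<n$ arbitrary signs. Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be the deviations of an MMS outcome. Their sum is an integer. By Lemma~\ref{lem:block} for agents $1$ and $2$ it lies in $(-1,1)$, so it is $0$. The conditions for agents $3,4,5$ now read $2\varepsilon_h>-1$ for $h=1,2,3$. Since $\varepsilon_h\in\rho_h+\mathbb Z$ and $\rho_h-1\le-\frac12$, we get $\varepsilon_h\ge\rho_h$. The sum is then at least $1$, a contradiction.
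\end{proof}

We turn to approximation. Online, no constant fraction of the share can be guaranteed for all $n$.

\begin{theorem}\label{thm:hard}
Let $n>2^{18}$. If an online algorithm for $n$ agents guarantees $\alpha$-MMS, then
\[\alpha\le\frac{4}{\log n-18}.\]
\end{theorem}

Here is the plan of the construction. An algorithm with $\alpha>0$ cannot leave an agent with a positive share at utility zero, and this lets us force some of its decisions. In Stages I--IV we force two long runs of decisions. Pairing decisions from the two runs gives about $\sqrt n$ bundles. Only the members of a set $W^*$ have won both decisions of such a bundle, and the bundles are almost as many as the members of $W^*$. In Stage V, some agent with utility $1$ loses about $\frac12\log n$ further decisions. If many of them favor $W^*$, she can form too many bundles for $W^*$. If many go against $W^*$, a single bundle already gives her a large share.

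\begin{proof}
Assume $\alpha>0$. Let $k=\lfloor\frac12\log n\rfloor\ge9$ and $K=2^k$, so that $K^2\le n<4K^2$. At any time, let $W$ be the set of agents who have won all decisions so far, and $Z$ the set of agents who have lost all of them.

\medskip\noindent\textit{Stage I: Separating winners from losers.}
Present one decision that splits the agents as evenly as possible. Afterwards $W$ and $Z$ are disjoint, $K^2/2\le|Z|\le2K^2$, and $|W|\le|Z|+1$.

To \emph{peel} an agent $z\in Z$ is to present a decision on which $W\cup\{z\}$ vote $1$ and all others vote $0$.

\begin{claim}
When $z$ is peeled, the algorithm decides $1$. Thus $W$ is unchanged, and only $z$ leaves $Z$.
\end{claim}

\begin{proof}
Agent $z$ agrees with each $j\in W$ on the new decision. She agrees with each $j\notin W$ on an earlier decision that $j$ lost. Putting all decisions in one bundle shows that $\MMS_z\ge1$. Deciding $0$ would leave $u_z=0$.
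\end{proof}

\noindent\textit{Stage II: Early decisions.}
Peel $3K$ agents, and call these decisions \emph{early}. Now $|Z|\ge K^2/2-3K$ and $|W|\le|Z|+3K+1$.

\medskip\noindent\textit{Stage III: Shrinking the gap.}
Present $k$ decisions, each of which splits both the current $W$ and the current $Z$ as evenly as possible. All other agents vote $0$. Whatever the algorithm does, each decision halves $|W|$ and $|Z|$, rounding up or down. Over the whole stage, a size $s$ becomes $\lfloor s/K\rfloor$ or $\lceil s/K\rceil$.

Let $W^*$ and $P$ be the sets $W$ and $Z$ after this stage, and let $\ell=|P|$. Then $\ell\ge K/2-3\ge K/4$, and $|W^*|-\ell\le(3K+1+2(K-1))/K<5$. Hence
\begin{equation}\label{eq:sizes}
2^{k-2}\le\ell\le2K\qquad\text{and}\qquad|W^*|\le\ell+4.
\end{equation}

\noindent\textit{Stage IV: Late decisions.}
Peel all $\ell$ members of $P$, and call these decisions \emph{late}. Every member of $P$ now has utility exactly $1$.

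\medskip\noindent\textit{Stage V: Keeping one agent at utility $1$.}
Present $k-2$ more decisions. In each, the members of $P$ whose utility is still $1$ are split as evenly as possible, $W^*$ votes $1$, and everyone else votes $0$. By \eqref{eq:sizes}, some $i\in P$ ends with $u_i=1$. Let $p$ of these decisions be decided $1$ and $q$ be decided $0$, so that $p+q=k-2$.

\begin{claim}
$\MMS_i\ge\max\{q-1,\;p-5\}$.
\end{claim}

\begin{proof}
Given a partition and an assignment, call a decision \emph{missed} if it was lost by the agent to whom its bundle is assigned. Agent $i$ lost all decisions but one. She therefore agrees with the assigned agent on all missed decisions, with at most one exception.

First put all decisions in one bundle. A member of $W^*$ lost $q$ decisions. Any other agent lost at least $\ell-1\ge k-2\ge q$ late decisions. Hence $\MMS_i\ge q-1$.

Next, take the $\ell$ late decisions and the $p$ decisions of Stage V that were decided $1$. All their winners belong to $W^*\cup P$. Pair each of them with a different early decision, which is possible because $\ell+p\le3K$. Make each pair a bundle, and put the remaining decisions in one further bundle. This uses at most $3K+1\le n$ bundles. The members of $P$ lost all early decisions, so only members of $W^*$ won both decisions of a pair. Every assignment gives at least $\ell+p-|W^*|\ge p-4$ pairs to agents outside $W^*$, and each such pair contains a missed decision. Hence $\MMS_i\ge p-5$.
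\end{proof}

Averaging the two bounds gives $\MMS_i\ge(k-8)/2>(\log n-18)/4$. Since $u_i=1$, the theorem follows.
\end{proof}

Algorithm~\ref{alg:main} matches this bound up to a constant factor. For a set $S$ of agents, $S^b$ denotes the members of $S$ who vote $b$ on the current decision.

\begin{algorithm}[ht]
\DontPrintSemicolon
$W\gets[n]$, $Z\gets[n]$, and $g_i\gets0$ for all $i$\;
\ForEach{arriving decision}{
 \eIf{$Z\ne\emptyset$}{
  If all of $Z$ vote the same way, let $b$ be their vote. Otherwise choose $b$ with $|W^b|\ge|Z^{1-b}|$\;
  Decide $b$, and set $W\gets W^b$ and $Z\gets Z^{1-b}$\;
 }{
  Decide by weighted majority, where agent $i$ has weight $n^{-g_i}$\;
  Increase $g_i$ by $1$ for every winner $i$\;
 }
}
\caption{Winners Outnumber Losers (ties are broken toward $0$)}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For every $n\ge4$, Algorithm~\ref{alg:main} guarantees $\frac{1}{\log n+3}$-MMS.
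\end{theorem}

\begin{proof}
The inequality $|W|\ge|Z|$ holds initially. Whenever it holds, some $b$ has $|W^b|\ge|Z^{1-b}|$. So the algorithm is well defined and preserves the inequality. Let $W_t$, $Z_t$, $u_i(t)$ and $\MMS_i(t)$ denote values after $t$ decisions.

\begin{claim}
If $Z_t\ne\emptyset$, then $\MMS_i(t)\le u_i(t)$ for every agent $i$.
\end{claim}

\begin{proof}
A decision on which $Z$ is unanimous empties $Z$. So each of the first $t$ decisions split $Z$ and made it strictly smaller. It follows that $|W_s|\ge|Z_s|\ge t-s+1$ for all $s\le t$.

Take any partition of the first $t$ decisions. Order its nonempty bundles by their last decision, latest first. The $l$-th bundle ends at some time $s\le t-l+1$, so $|W_s|\ge l$. We can therefore assign the bundles greedily to distinct agents, each of whom won every decision in her bundle. This assignment reproduces the algorithm's outcome, so its value to $i$ is $u_i(t)$.
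\end{proof}

It remains to treat the times after $Z$ becomes empty, say at decision $T$. Every agent has $u_i(T)\ge1$. Consider time $T+s$, where $s\ge0$. The claim at time $T-1$ gives
\[\MMS_i(T+s)\le u_i(T)+1+s.\]
Each of the last $s$ decisions multiplied the total weight by at most $(1+1/n)/2$. Hence $n^{-g_i}\le n\bigl((1+1/n)/2\bigr)^s$, and so
\[s\le\frac{(g_i+1)\log n}{1-\log(1+1/n)}\le(g_i+1)(\log n+1).\]
The last step uses $(\log n+1)\log(1+1/n)\le1$. For $n=4$ this says $(5/4)^3\le2$. For $n\ge5$ the left side is at most $\log e\cdot\log(2n)/n\le\log e\cdot\log(10)/5<1$.

Finally, $u_i(T+s)=u_i(T)+g_i$. Thus $g_i+1\le u_i(T+s)$ and $u_i(T)+1\le2u_i(T+s)$. Together these give $\MMS_i(T+s)\le(\log n+3)\,u_i(T+s)$.
\end{proof}

Offline, the dependence on $n$ disappears. Every agent can even receive half of the largest share.

\begin{theorem}\label{thm:half}
For every instance, one can compute in polynomial time an outcome in which every agent has utility at least $\frac12\max_i\MMS_i$.
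\end{theorem}

\begin{proof}
For an agent $i$ and an integer $0\le c\le m$, let $N(i,c)=\{j:a_{ij}<c\}$. The integer $c$ of Lemma~\ref{lem:dual} satisfies $\MMS_i\le c\le m$. For this $c$, every $j\in N(i,c)$ has $r_j\le-1$, and so $c-|N(i,c)|\ge\MMS_i$. Now choose, by enumeration, the pair $(i,c)$ that maximizes $V=c-|N(i,c)|$, and write $N=N(i,c)$. Since $V$ is at least every agent's share, it suffices to give everyone $V/2$ wins.

Fix any set $X$ of $c$ decisions, and follow agent $i$ outside $X$. On $X$, maximize $\lambda$ over $(x,\lambda)\in[0,1]^X\times\mathbb R$, subject to each agent of $N\cup\{i\}$ getting utility at least $\lambda$ from $X$. The point $x=(\frac12,\dots,\frac12)$ shows that the optimum is at least $c/2$. There are $c+1$ variables and $|N|+1$ utility constraints, so at an optimal vertex $x$ has at most $|N|$ fractional coordinates. Round each to a nearest integer. Every agent of $N\cup\{i\}$ then wins at least $c/2-|N|/2=V/2$ decisions of $X$.

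In particular, agent $i$ loses at most $c-V/2$ decisions in total. An agent $j\notin N$ agrees with $i$ on at least $c$ decisions, so she too wins at least $V/2$.
\end{proof}

\section{Additive Guarantees}\label{sec:add}

When there are many decisions, it is natural to count how many wins an agent is short of her share. An algorithm has \emph{additive loss} at most $\Delta$ if it guarantees $u_i\ge\MMS_i-\Delta$ for all agents and all instances with $n$ agents.

\begin{theorem}\label{thm:addoff}
The least additive loss of an offline algorithm is $\Theta(\sqrt n)$ as $n\to\infty$.
\end{theorem}

\begin{proof}
(Upper bound) Spencer \cite{Spencer} proved that there is an absolute constant $C$ such that, for every $B\in[-1,1]^{n\times n}$ and $y\in[0,1]^n$, some $z\in\{0,1\}^n$ has $\|B(y-z)\|_\infty\le C\sqrt n$. A vertex of the nonempty polytope $\{x\in[0,1]^m:u_i(x)=\RDS_i\text{ for all }i\}$ has at most $n$ fractional coordinates. Rounding them by Spencer's theorem gives $u_i\ge\RDS_i-C\sqrt n\ge\MMS_i-C\sqrt n$.

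(Lower bound) Let $n\ge3$, and let $h$ be the power of two with $2h\le n-1<4h$. Let $H$ be an $h\times h$ Hadamard matrix. Take $h$ blocks of residue $\lfloor n/2\rfloor/n$, in which the signs of the first $2h$ agents are the rows of $H$ and of $-H$. For any outcome, each coordinate of the vector $\varepsilon$ of deviations has absolute value at least $\frac13$. Thus $\|H\varepsilon\|_2^2=h\|\varepsilon\|_2^2\ge h^2/9$, and $\|H\varepsilon\|_\infty\ge\sqrt h/3$. By Lemma~\ref{lem:block}, some agent has
\[u_i\le\RDS_i-\sqrt h/3<\MMS_i+1-\sqrt{n-1}/6.\qedhere\]
\end{proof}

\begin{theorem}\label{thm:addon}
For every $n\ge2$, some online algorithm has additive loss at most $2^{n-2}$. Every online algorithm has additive loss at least $(1-o(1))2^{n-2}$ as $n\to\infty$.
\end{theorem}

\begin{proof}
(Upper bound) We use a graceful sequence in the sense of \cite{GG}. For each split, fix a side $S$ with $|S|\le n/2$. Let $S$ win exactly $\lfloor t|S|/n\rfloor$ of the first $t$ decisions with this split, for every $t$. On these decisions, agents outside $S$ get at least their random dictator share, and agents in $S$ fall short of it by less than $1$. An agent belongs to at most $2^{n-2}$ sets of size at most $n/2$.

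(Lower bound) Fix an online algorithm with finite additive loss $\Delta$. Let $\mathcal T\subseteq\frac1n\mathbb Z^n$ be the set of vectors $(u_j-\RDS_j)_{j\in[n]}$ that it produces over all instances, including the empty one. By Lemma~\ref{lem:near}, all their coordinates are at least $-\Delta-n^2$. Hence every linear function with positive coefficients attains a minimum on $\mathcal T$.

Choose $w\in\mathbb R^n$ with $\sum_j|w_j-1|<1$ and with distinct subset sums. Let $x^0$ minimize $w\cdot x$ on $\mathcal T$. Since $0\in\mathcal T$, some agent $i$ has $x^0_i\le0$. For $\lambda\ge0$, let $\mathcal T_\lambda$ be the set of minimizers of $w\cdot x+\lambda x_i$ on $\mathcal T$. Adding the two optimality inequalities shows that
\begin{equation}\label{eq:mono}
x'_i\le x_i\qquad\text{whenever }x\in\mathcal T_\lambda,\ x'\in\mathcal T_{\lambda'}\text{ and }\lambda<\lambda'.
\end{equation}

For a set $S\ni i$ with $|S|<n/2$, let $v^S$ equal $+1$ on $S$ and $-1$ elsewhere. The numbers $\lambda_S=-w\cdot v^S$ are positive and distinct. Take an instance that produces some $x\in\mathcal T_{\lambda_S}$, and append $t$ decisions on which $S$ opposes everyone else. If $S$ wins $z_t$ of them, the algorithm produces
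\[x+\bigl(z_t-t|S|/n\bigr)v^S.\]
This vector is also in $\mathcal T_{\lambda_S}$, because $w\cdot v^S+\lambda_Sv^S_i=0$.

Let $d=\gcd(|S|,n)$. Since $d$ divides $n-2|S|$, we have $d\le n-2|S|$. For $t=0,\dots,n-1$, the numbers $z_t-t|S|/n$ are multiples of $d/n$ and take $n/d$ distinct values modulo $1$. So two points of $\mathcal T_{\lambda_S}$ differ in coordinate $i$ by at least $1-d/n\ge2|S|/n$.

Start at $x^0$, go through the sets $S$ in increasing order of $\lambda_S$, and apply \eqref{eq:mono} between consecutive values. We reach a point of $\mathcal T$ whose $i$-th coordinate is at most $-\sum_S2|S|/n$. Therefore
\[\Delta+n^2\ge\sum_{S\ni i,\ |S|<n/2}\frac{2|S|}{n}=(1-o(1))2^{n-2}.\]
The last step holds because a fraction $\frac12-o(1)$ of the $2^{n-1}$ sets containing $i$ have size in $[n/2-n^{2/3},n/2)$.
\end{proof}

\section{Discussion}

The impossibility theorem of \cite{GG} has two separate causes. With six or more agents, the shares themselves can be incompatible, but a constant fraction of them is always attainable. Not knowing the future rules out the full share already with four agents, and it costs a logarithmic factor as $n$ grows.

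We have not determined two constants. The best online fraction lies between $(1-o(1))/\log n$ and $(4+o(1))/\log n$, and Theorem~\ref{thm:hard} is informative only for $n>2^{22}$. The best offline fraction valid for all $n$ lies between $\frac12$ and $\frac67$, by Theorem~\ref{thm:half} and Example~\ref{ex:six}. It would also be interesting to know which fraction can be guaranteed when the number of decisions is announced in advance, or by a randomized algorithm against a sequence that does not react to its choices.

\appendix

\section{Missing Proof for Section~\ref{sec:main}}\label{app:five}

\noindent\textbf{Theorem~\ref{thm:five}.} \textit{Every instance with $n=5$ has an MMS outcome.}

\begin{proof}
Suppose that some instance has no MMS outcome. Let $d_{ij}=m-a_{ij}$, and define the nonnegative integers
\[E_i=5(\RDS_i-\MMS_i)=\sum_ja_{ij}-5\MMS_i.\]
Apply Lemma~\ref{lem:dual} to each agent $i$, and put $e_{ij}=a_{ij}-c-5r_j$ with her values of $c$ and $r_j$. The $e_{ij}$ are nonnegative integers with
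\begin{equation}\label{eq:e}
\sum_je_{ij}=E_i\qquad\text{and}\qquad d_{ij}\equiv e_{ii}-e_{ij}\pmod5.
\end{equation}
In particular, $E_i=0$ implies $d_{ij}\equiv0\pmod5$ for all $j$.

\medskip\noindent\textit{Step 1: A fractional outcome.}
Let $x$ be a vertex of $\{x\in[0,1]^m:u_i(x)\ge\RDS_i\text{ for all }i\}$ that maximizes $\sum_iu_i(x)$. By linear programming duality, there are weights $w_i\ge1$ such that $x$ maximizes $\sum_iw_iu_i$ over all of $[0,1]^m$. So the two sides of each fractional decision have equal weight. Since $x$ is a vertex, different fractional decisions have different splits.

There are at least two fractional decisions. Otherwise rounding would change each utility by less than $1$, and would give every agent at least $\lfloor\RDS_i\rfloor$. As the weights are positive, a side of one fractional decision cannot strictly contain a side of another. Hence no such side is a singleton, all the minorities are pairs, and any two of these pairs intersect. The pairs therefore form a triangle or a star.

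Let $A^0$ be obtained from $x$ by giving every fractional decision to its majority. Put
\[\gamma_i=u_i(x)-u_i(A^0)\qquad\text{and}\qquad\beta_i=\MMS_i-u_i(A^0).\]
An outcome is an MMS outcome if each agent $i$ gains at least $\beta_i$ over $A^0$. We have
\begin{equation}\label{eq:gap}
\gamma_i\ge\beta_i+E_i/5\qquad\text{and}\qquad E_i-E_j\equiv\beta_i-\beta_j\pmod2.
\end{equation}
The congruence holds because $u_i(A)-u_j(A)\equiv d_{ij}\pmod 2$ for every outcome $A$, in particular for $A^0$ and for the five rows of $M$.

\medskip\noindent\textit{Step 2: The triangle.}
Suppose that the pairs form a triangle on $\{1,2,3\}$. For $i\le3$, let $y_i\in(0,1)$ be the fraction of its decision that $x$ gives to the pair omitting $i$. Let $Y=y_1+y_2+y_3$. Then $\gamma_i=Y-2y_i$ for $i\le3$, and $\gamma_4=\gamma_5=-Y$.

Since $A^0$ is not an MMS outcome, we may assume $\gamma_1\ge1$. Then $\gamma_1<2$ and $\gamma_2=2y_3-\gamma_1<1$. Likewise $\gamma_3<1$, and $\gamma_4=\gamma_5<-1$. Letting the pairs $\{1,2\}$ and $\{1,3\}$ win their decisions gives the gains $(2,0,0,-2,-2)$. Each gain is at least $\lfloor\gamma_i\rfloor\ge\beta_i$, a contradiction.

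\medskip\noindent\textit{Step 3: The star.}
We may now assume that all pairs contain agent $1$. Let $L=\{2,3,4,5\}$. For $j\in L$, let $y_j\in[0,1)$ be the fraction of its fractional decision that $x$ gives to the pair $\{1,j\}$, with $y_j=0$ if there is no such decision. Let $Y=\sum_{j\in L}y_j$ and $f=\lfloor Y\rfloor$. Then $\gamma_1=Y$ and $\gamma_j=2y_j-Y$ for $j\in L$. Thus $2\gamma_1+\sum_{j\in L}\gamma_j=0$, and \eqref{eq:gap} gives
\begin{equation}\label{eq:budget}
2E_1+\sum_{j\in L}E_j\le-5\Bigl(2\beta_1+\sum_{j\in L}\beta_j\Bigr).
\end{equation}

\begin{claim}
Up to renaming the agents in $L$, $\beta=(2,-1,-1,-1,-2)$.
\end{claim}

\begin{proof}
For $F\subseteq\{j\in L:y_j>0\}$, change $A^0$ so that the pairs $\{1,j\}$ with $j\in F$ win their fractional decisions. Agent $1$ gains $|F|$, the agents in $F$ gain $2-|F|$, and the agents in $L\setminus F$ gain $-|F|$. By assumption, no $F$ gives an MMS outcome.

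We have $\beta_1\le f$. For $j\in L$ we have $\gamma_j<2-f$, so $\beta_j\le1-f$. Let $J=\{j\in L:\beta_j=1-f\}$. Each $j\in J$ has $2y_j\ge1+Y-f>0$. The following facts hold.
\begin{itemize}
\item $|J|\ge f+1$. Otherwise a set $F\supseteq J$ of size $f$ would succeed. One exists because more than $f$ of the $y_j$ are positive.
\item $f\ge1$. Otherwise any $j\in J$ would give $2Y\ge2y_j\ge1+Y$, although $Y<1$.
\item $\beta_1=f$. Otherwise any $F$ of size $f-1$ would succeed.
\item If $|J|=f+1$, then some $l\in L\setminus J$ has $\beta_l=-f$. Otherwise $F=J$ would succeed.
\end{itemize}
The first and last facts exclude $f\ge3$.

Suppose that $f=1$. Each $j\in J$ has $y_j\ge Y/2$. So $|J|=2$, $y_j=Y/2$ on $J$, and $y_l=0$ on $L\setminus J$. For $j\in J$ we get $\gamma_j=0=\beta_j$, so $E_j=0$. Some $l\in L\setminus J$ has $\beta_l=-1\ge-Y=\gamma_l$, so $E_l=0$. This contradicts the congruence in \eqref{eq:gap}.

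Hence $f=2$. If $|J|=4$, then \eqref{eq:budget} makes all $E_i$ zero, while $\beta_1-\beta_2=3$. This again contradicts \eqref{eq:gap}. So $|J|=3$, and the remaining agent $l$ has $\beta_l=-2$.
\end{proof}

\noindent\textit{Step 4: Excluding the last pattern.}
By \eqref{eq:budget} and \eqref{eq:gap},
\[2E_1+E_2+E_3+E_4+E_5\le5,\qquad E_1\equiv E_5\not\equiv E_2\equiv E_3\equiv E_4\pmod2.\]

Suppose first that $E_1$ is even. Then $E_2,E_3,E_4$ are odd, $E_1=0$, and all $E_j\le3$. We may assume $E_3=E_4=1$. Since $d_{1j}\equiv0\pmod5$, \eqref{eq:e} gives $e_{jj}=e_{j1}$ for $j\in L$. So $e_{jj}\le1$ for $j\in L$, and $e_{33}=e_{44}=0$. It follows that every $d_{3j}$ and every $d_{4j}$ is $0$ or $-1$ modulo $5$. If $e_{jj}=1$ for some $j\in\{2,5\}$, then \eqref{eq:e} gives $e_{j1},e_{j3},e_{j4}\ge1$, and so $E_j\ge4$, which is false.

Thus the matrix $(e_{jl})$ has zero diagonal. Its entries lie in $\{0,1,2,3\}$ and satisfy $e_{jl}\equiv-d_{jl}\equiv e_{lj}\pmod5$, so it is symmetric. The sum of its entries is therefore even. But this sum is $\sum_jE_j$, which is odd.

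Suppose now that $E_1$ is odd. Then $E_1=1$ and $E_5\ge1$. The even numbers $E_2,E_3,E_4$ sum to at most $2$, so we may assume $E_2=E_3=0$. By \eqref{eq:gap} and $Y\ge2$, we have $2y_j=\gamma_j+Y>0$ for every $j\in L$. So each of the four pairs $\{1,j\}$ carries half of the total weight. After scaling, $w=(2,1,1,1,1)$, and
\[\sum_iw_i\bigl(u_i(x)-\RDS_i\bigr)=\sum_iw_i\Bigl(\gamma_i-\beta_i-\frac{E_i}{5}\Bigr)=1-\frac15\Bigl(2E_1+\sum_{j\in L}E_j\Bigr)\le\frac25.\]
Since $x$ maximizes $\sum_iw_iu_i$, each decision contributes a nonnegative amount to the left side. This amount is the difference between the weights of its two sides, times the fraction of agents on the lighter side. A nonempty minority that omits agent $1$ would contribute $4\cdot\frac15$ or $2\cdot\frac25$, which is too much. Hence every nonempty minority contains agent $1$.

Let $m'$ be the number of non-unanimous decisions, and $m_j$ the number with minority $\{1,j\}$. For distinct $j,l\in L$,
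\[d_{jl}=m_j+m_l\qquad\text{and}\qquad d_{1j}=m'-m_j.\]
Work modulo $5$. As $E_2=E_3=0$, all $d_{2j}$ and $d_{3j}$ vanish. Then $2m_2=d_{23}+d_{24}-d_{34}\equiv0$, so $m_2\equiv0$. From $d_{2l}\equiv0$ we get $m_l\equiv0$ for all $l\in L$, and from $d_{12}\equiv0$ we get $m'\equiv0$. So all $d_{1j}$ vanish, and
\[E_1=5m-\sum_jd_{1j}-5\MMS_1\equiv0\pmod5.\]
This contradicts $E_1=1$, and completes the proof.
\end{proof}

\end{document}
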